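\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,makecell}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tL}{\tilde{L}}

\title{A short convergence proof for Riemannian stochastic recursive momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Han and Gao that Riemannian stochastic recursive momentum reaches an $\epsilon$-approximate solution with $\tilde{\cO}(\epsilon^{-3})$ stochastic gradients and constant batch size. Earlier proofs for decaying step sizes spend much of their effort making a Lyapunov function decrease, up to noise, at every iteration. We let it grow by a factor, and observe that this factor equals one at all but finitely many iterations. The resulting argument covers every parameter choice allowed by the theorem, including those for which the original estimates fail.
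\end{abstract}

\section{Introduction}
Let $\mathcal{M}$ be a Riemannian manifold. This paper concerns the online problem
\begin{equation}
\min_{x\in\mathcal{M}} F(x) := \E_\omega[f(x,\omega)], \label{problem}
\end{equation}
in which $F$ is smooth, need not be convex, and is accessed only through sampled gradients.

The basic method for \eqref{problem} is Riemannian stochastic gradient descent \citep{Bonnabel}, whose complexity is $\cO(\epsilon^{-4})$. Under mean-squared smoothness, variance reduction lowers this to order $\epsilon^{-3}$, which cannot be improved even on Euclidean space \citep{Arjevani}. The recursive momentum estimator of \citet{Cutkosky}, a close relative of the hybrid estimator of \citet{Hybrid}, attains this order up to a logarithm without large batches. \citet{HanGao} carried it to manifolds under the name RSRM. Their main theorem gives the rate $\cO(T^{-2/3}\ln T)$ for step sizes $\eta_t\asymp t^{-1/3}$ and momentum parameters $\rho_t\asymp t^{-2/3}$.

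The proof of Han and Gao follows that of Cutkosky and Orabona. It splits the squared norm of the search direction $d_t$ into a gradient part and an error part, and tunes a Lyapunov function to absorb both. It then estimates $1/\eta_t-1/\eta_{t-1}$ to show that the error has a non-positive coefficient at every iteration. \citet{XuXu} use the same split, and secure the sign by building the ratio $\eta_{t+1}/\eta_t$ into the momentum parameter. Decaying step sizes are also treated by \citet{Minimax}, for minimax problems and a particular schedule.

The simplest analyses we know are Euclidean and use a constant step size chosen from the horizon $T$. \citet{Liu} avoid the split by keeping the negative $\|d_t\|^2$ term of the descent inequality, as is also done for PAGE \citep{PAGE}. They unroll the error recursion and exchange a double sum. The closest work to ours is that of \citet[Lemmas 9 and 10]{Jiang}, who make the same cancellation in one step by giving the error the weight $\eta/\rho_t$. They prove that their potential decreases up to noise under four conditions on the schedule, among them $\rho_{t+1}\le 1/2$ and $1/\rho_{t+1}-1/\rho_t\le 1/2$. Neither result covers the schedule of Han and Gao, whose step size decays and whose momentum parameter can violate both of these conditions.

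\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Steps used in analyses of recursive momentum. The second and third rows also allow a convex regularizer.}
\label{comparison}
\begin{tabular}{l|ccccc}
\hline
 & Step size & \makecell{Splits\\$\|d_t\|^2$} & \makecell{Double\\sum} & \makecell{Sign of error term\\checked at every $t$} & \makecell{Uses\\$\rho_t\le1$}\\ \hline
\citet{HanGao} & Decaying & Yes & No & Yes & Yes\\
\citet{XuXu}, Theorem 2 & Decaying & Yes & No & Yes & Yes\\
\citet{Liu} & Constant & No & Yes & No & Yes\\
\citet{Jiang}, Theorem 1 & Constant & No & No & Yes & Yes\\
This work & Either & No & No & No & No\\ \hline
\end{tabular}
\end{table}

We keep the cancellation of Liu et al.\ and the weight of Jiang et al., and remove the sign check (Table~\ref{comparison}). In its place we allow multiplicative growth, in the manner of \citet{RS}. These ingredients are not new individually. The gain lies in the steps that their combination makes unnecessary. Our \textbf{contributions} are the following.
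\begin{itemize}
\item We prove the theorem of Han and Gao by adding two elementary inequalities and iterating. No constant is tuned and no increment of the schedule has to be bounded at every step. It is enough that $1/t=o(t^{-2/3})$.
\item Our one lemma puts a single condition on the schedule. It also contains the two constant-step bounds above, in the smooth case.
\item The proof covers the whole stated parameter range. The original calculation needs restrictions that the theorem does not impose. Under those restrictions we recover its bound with constant one.
\end{itemize}
Section~\ref{prelim} fixes the setting, Section~\ref{alg} recalls the method, and Section~\ref{results} states the results. The complete proof occupies Sections~\ref{prooflemma} and~\ref{prooftheorem} of the Supplementary Material.

\section{Preliminaries}
\label{prelim}
Each tangent space $T_x\mathcal{M}$ carries an inner product $\langle\cdot,\cdot\rangle$ and a norm $\|\cdot\|$. A retraction $R_x:T_x\mathcal{M}\to\mathcal{M}$ satisfies $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. For $y=R_x(\xi)$, the vector transport $\cT_x^y:T_x\mathcal{M}\to T_y\mathcal{M}$ is a linear map associated with the curve $\tau\mapsto R_x(\tau\xi)$. As in \citet{HanGao}, it is taken to be an isometry.

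\textbf{Notations.} The batches $\cS_1,\cS_2,\dots$ are independent, and each consists of $b$ independent copies of $\omega$. We write $\grad f_{\cS}(x)$ for the average of $\grad f(x,\omega)$ over $\omega\in\cS$, and $\E_t$ for expectation conditional on $\cS_1,\dots,\cS_t$. Logarithmic factors are suppressed in $\tilde{\cO}$. The following four assumptions are those of Han and Gao.

\begin{assumption}\label{a1}
The iterates remain in a neighbourhood $\mathcal{X}\subseteq\mathcal{M}$ containing a minimizer $x^*$ of the continuously differentiable function $F$, and $F(x_1)-F(x^*)\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
For every $x\in\mathcal{X}$,
\[
\E_\omega\grad f(x,\omega)=\grad F(x),\qquad \E_\omega\|\grad f(x,\omega)-\grad F(x)\|^2\le\sigma^2.
\]
\end{assumption}

\begin{assumption}\label{a3}
For some $L>0$ and all $x,\,y=R_x(\xi)\in\mathcal{X}$,
\[
F(y)\le F(x)+\langle\grad F(x),\xi\rangle+\tfrac{L}{2}\|\xi\|^2.
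\]
\end{assumption}

\begin{assumption}\label{a4}
For some $\tL>0$ and all $x,\,y=R_x(\xi)\in\mathcal{X}$,
\[
\E_\omega\|\grad f(y,\omega)-\cT_x^y\grad f(x,\omega)\|^2\le\tL^2\|\xi\|^2.
\]
\end{assumption}

Han and Gao write the last difference in $T_x\mathcal{M}$, using the inverse transport. By isometry the two forms agree.

\begin{definition}[$\epsilon$-approximate solution and SFO]
A random point $x$ is an $\epsilon$-approximate solution if $\E\|\grad F(x)\|^2\le\epsilon^2$. The stochastic first-order oracle (SFO) complexity is the number of evaluations of $\grad f(\cdot,\omega)$ used to produce one.
\end{definition}

\section{Algorithm}
\label{alg}
Algorithm~\ref{rsrm} recalls RSRM. We abbreviate the true gradient and the estimation error by
\[
g_t:=\grad F(x_t),\qquad s_t:=d_t-g_t.
\]
The update is defined for every $\rho_t>0$, and values above one do occur in Theorem~\ref{main}. For example, $b=1$, $\tL=L$ and $c_\eta=1/L$ give $\rho_2>6$.

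\begin{algorithm}[h]
\caption{RSRM \citep{HanGao}}
\label{rsrm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x_1$ and deterministic positive sequences $(\eta_t)$, $(\rho_t)$.
\STATE $d_1=\grad f_{\cS_1}(x_1)$.
\FOR{$t=1,\dots,T$}
\STATE $x_{t+1}=R_{x_t}(-\eta_td_t)$.
\STATE $d_{t+1}=\grad f_{\cS_{t+1}}(x_{t+1})+(1-\rho_{t+1})\cT_{x_t}^{x_{t+1}}\big(d_t-\grad f_{\cS_{t+1}}(x_t)\big)$.
\ENDFOR
\STATE \textbf{Output:} $\tilde x=x_I$, with $I$ uniform on $\{1,\dots,T\}$ and independent of the batches.
\end{algorithmic}
\end{algorithm}

\section{Convergence results}
\label{results}
We begin with a bound for general schedules. For $t\ge1$ put
\[
w_t:=\frac{\eta_{t-1}}{\rho_t},\qquad
q_t:=\max\Big\{1,\ \frac{w_{t+1}}{w_t}\big(1-\rho_{t+1}+\rho_{t+1}^2\big)\Big\}.
\]
The algorithm does not use $\eta_0$ or $\rho_1$, so these may be any positive numbers.

\begin{lemma}[Weighted gradient bound]\label{key}
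Let Assumptions~\ref{a1} to~\ref{a4} hold, and suppose that
\begin{equation}
L\eta_t+\frac{2\tL^2\eta_t^2}{b\rho_{t+1}}\le1\qquad\text{for all }t\ge1. \label{condition}
\end{equation}
Then Algorithm~\ref{rsrm} satisfies
\[
\sum_{t=1}^T\eta_t\E\|g_t\|^2\le\Big(\prod_{t=1}^Tq_t\Big)\Big(2\Delta+w_1\E\|s_1\|^2+\frac{2\sigma^2}{b}\sum_{t=1}^T\eta_t\rho_{t+1}\Big).
\]
\end{lemma}

Condition \eqref{condition} is the step size condition of \citet{Liu}, imposed at each $t$. It says that the descent gained by moving pays for the variance that the move creates. For constant $\eta$ and constant $\rho<1$, every $q_t$ equals one and the lemma gives the smooth case of their Theorem~2.1. Every $q_t$ also equals one for the schedule in Theorem~1 of \citet{Jiang}, and the lemma gives their bound.

For the schedule of Han and Gao, $q_t$ can exceed one. However, the weight $w_t$ grows at relative rate $\cO(1/t)$, while the error contracts at the larger rate $\rho_t\asymp t^{-2/3}$. Only finitely many factors therefore differ from one, which yields their theorem.

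\begin{theorem}[Convergence and complexity of RSRM; \citealp{HanGao}, Theorem 1]\label{main}
Let Assumptions~\ref{a1} to~\ref{a4} hold. Run Algorithm~\ref{rsrm} with
\[
\eta_t=c_\eta(t+1)^{-1/3},\qquad \rho_t=c_\rho t^{-2/3},\qquad 0<c_\eta\le\frac1L,\qquad c_\rho=\Big(\frac{10\tL^2}{b}+\frac13\Big)c_\eta^2.
\]
There is a constant $C$, depending only on $c_\eta$ and $c_\rho$, such that for every $T\ge1$,
\[
\E\|\grad F(\tilde x)\|^2=\frac1T\sum_{t=1}^T\E\|\grad F(x_t)\|^2\le\frac{CM}{T^{2/3}},
\]
where $M:=\big(6\Delta+\frac{\sigma^2}{2\tL^2}+\frac{\sigma^2\ln(T+1)}{\tL^2}\big)/c_\eta$. For fixed $b$, the SFO complexity of an $\epsilon$-approximate solution is $\tilde{\cO}(\epsilon^{-3})$.
\end{theorem}

An explicit value of $C$ is given in \eqref{constant}. The proof uses only $c_\rho\ge10\tL^2c_\eta^2/b$, so the summand $\frac13$, which served to absorb $1/\eta_t-1/\eta_{t-1}$, can be dropped.

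Han and Gao state their bound as $\cO(M/T^{2/3})$, and their calculation ends with the explicit value $M/T^{2/3}+M/T$. That calculation uses
\[
\rho_{t+1}\le1,\qquad \frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{c_\eta}{3}t^{-2/3},\qquad \frac{\rho_{t+1}^2}{\eta_t}\le\frac1{t+1}.
\]
The hypotheses imply none of these. Holding for all $t$, the second requires $c_\eta\ge1$ and the third requires $c_\rho^2\le c_\eta$. The next statement, which is not needed for Theorem~\ref{main}, shows that we lose nothing in that range and that $C$ must depend on the parameters in general.

\begin{proposition}[The implied constant]\label{const}
If $c_\eta\ge1$ and $c_\rho^2\le c_\eta$, then Theorem~\ref{main} holds with $C=1$. Over the full parameter range, $C$ cannot be replaced by an absolute constant.
\end{proposition}

\section{Conclusion}
The convergence theorem for RSRM follows from one descent inequality, one bias--variance identity and a finite product. The Lyapunov function does not have to decrease in the early iterations. Giving up that requirement shortens the proof and extends it to all parameters in the statement.

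\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Proof of Lemma 1}
\label{prooflemma}
\begin{proof}
Fix $t$ and write $\eta=\eta_t$, $\rho=\rho_{t+1}$ and $\cT=\cT_{x_t}^{x_{t+1}}$. Assumption~\ref{a3} and the identity $2\langle g_t,d_t\rangle=\|g_t\|^2+\|d_t\|^2-\|s_t\|^2$ give
\begin{equation}
2F(x_{t+1})+\eta\|g_t\|^2\le2F(x_t)+\eta\|s_t\|^2-\eta(1-L\eta)\|d_t\|^2. \label{descent}
\end{equation}

Condition on $\cS_1,\dots,\cS_t$, which fixes $x_t$, $d_t$, $x_{t+1}$ and $\cT$. Then $s_{t+1}$ has mean $(1-\rho)\cT s_t$. Up to a fixed vector, it is the average of $b$ independent copies of\footnote{This grouping appears, for example, in \citet[Lemma 11]{Upadhyay}. It needs no upper bound on $\rho$.}
\[
Z=\big[\grad f(x_{t+1},\omega)-\cT\grad f(x_t,\omega)\big]+\rho\,\cT\big[\grad f(x_t,\omega)-g_t\big],
\]
so its variance is at most $\E_\omega\|Z\|^2/b$. The second moment is the squared norm of the mean plus the variance. Hence isometry, $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ and Assumptions~\ref{a4} and~\ref{a2} give
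\begin{equation}
\E_t\|s_{t+1}\|^2\le(1-\rho)^2\|s_t\|^2+\frac{2\tL^2\eta^2}{b}\|d_t\|^2+\frac{2\rho^2\sigma^2}{b}. \label{error}
\end{equation}

Add $w_{t+1}=\eta/\rho$ times \eqref{error} to \eqref{descent}. The coefficient of $\|d_t\|^2$ is non-positive by \eqref{condition}, and that of $\|s_t\|^2$ is $w_{t+1}(1-\rho+\rho^2)\le q_tw_t$. All three terms of
\[
W_t:=2\big(F(x_t)-F(x^*)\big)+w_t\|s_t\|^2+\sum_{j=1}^{t-1}\eta_j\|g_j\|^2
\]
are non-negative and $q_t\ge1$, so
\[
\E_tW_{t+1}\le q_tW_t+\frac{2\sigma^2}{b}\eta_t\rho_{t+1}.
\]
Take expectations and iterate, bounding each partial product of the $q_t$ by $\prod_{t=1}^Tq_t$. The lemma follows because $W_1\le2\Delta+w_1\|s_1\|^2$ and $W_{T+1}\ge\sum_{t=1}^T\eta_t\|g_t\|^2$.
\end{proof}

\section{Proof of Theorem 1}
\label{prooftheorem}
\begin{proof}
Since $c_\eta\le1/L$ and $bc_\rho\ge10\tL^2c_\eta^2$, the left side of \eqref{condition} is at most $2^{-1/3}+\frac15<1$. With $\eta_0=c_\eta$ and $\rho_1=c_\rho$ we have $w_t=(c_\eta/c_\rho)t^{1/3}$, so
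\[
\frac{w_{t+1}}{w_t}\big(1-\rho_{t+1}+\rho_{t+1}^2\big)=1-c_\rho t^{-2/3}+\cO(1/t)\qquad(t\to\infty).
\]
Thus $q_t=1$ for all large $t$, and $K:=\prod_{t\ge1}q_t$ is a finite number depending only on $c_\rho$. Now apply Lemma~\ref{key}, with $\E\|s_1\|^2\le\sigma^2/b$ and $\eta_t\rho_{t+1}=c_\eta c_\rho/(t+1)$. Using $1/b\le c_\rho/(10\tL^2c_\eta^2)$ and $\eta_t\ge\eta_T$ for $t\le T$, we get
\[
\eta_T\sum_{t=1}^T\E\|g_t\|^2\le K\Big(2\Delta+\frac{\sigma^2}{10c_\eta\tL^2}+\frac{c_\rho^2\sigma^2\ln(T+1)}{5c_\eta\tL^2}\Big).
\]
Divide by $T\eta_T\ge2^{-1/3}c_\eta T^{2/3}$ and compare with $M$ term by term. This proves the bound with
\begin{equation}
C=2^{1/3}K\max\Big\{\frac13,\ \frac1{5c_\eta},\ \frac{c_\rho^2}{5c_\eta}\Big\}. \label{constant}
\end{equation}
The bound falls below $\epsilon^2$ for some $T=\cO(\epsilon^{-3}\ln^{3/2}(1/\epsilon))$, without the logarithm if $\sigma=0$. The algorithm makes $b(2T+1)$ oracle calls, which gives the complexity.
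\end{proof}

\section{Proof of Proposition 1}
\begin{proof}
Suppose $c_\eta\ge1$ and $c_\rho^2\le c_\eta$. Then $\max\{1,c_\rho^4\}\le c_\eta^2\le3c_\rho$, so $\frac13\le c_\rho\le3^{1/3}<\frac32$. In particular $\rho_{t+1}<1$, and hence $q_t\le(1+1/t)^{1/3}$, for all $t\ge1$. For $t\ge7$ we have $(t+1)^{1/3}\ge2$, so $\frac{2}{3(t+1)}\le\rho_{t+1}\le\frac38$ and
\[
\rho_{t+1}(1-\rho_{t+1})\ge\frac{5}{12(t+1)}\ge\frac1{3t}.
\]
Since $(1+1/t)^{1/3}\le1+\frac1{3t}$, this gives $q_t=1$ for $t\ge7$. Therefore $K\le\prod_{t=1}^6(1+1/t)^{1/3}=7^{1/3}$, and \eqref{constant} is at most $14^{1/3}/3<1$.

For the second claim take $\mathcal{M}=\mathcal{X}=\mathbb{R}$, $R_x(\xi)=x+\xi$, the identity transport, and $f(x,\omega)=\frac L2x^2+\omega x$, where $\omega=\pm\sigma$ with equal probability and $\sigma>0$. Let $x_1=0$, $b=1$ and $c_\eta=1/L$. The assumptions hold with $\Delta=0$ and $\tL=L$. The first step gives $\|g_2\|^2=2^{-2/3}\sigma^2$, so for any fixed $T\ge2$,
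\[
\E\|\grad F(\tilde x)\|^2\ge\frac{2^{-2/3}\sigma^2}{T}\qquad\text{for every }L.
\]
On the other hand, $M=\sigma^2\big(\frac12+\ln(T+1)\big)/L$ tends to zero as $L\to\infty$.
\end{proof}

\end{document}
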